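# Optimal List Lengths for $K$-Best Inference on Spanning Trees of Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference over a collection of spanning trees can be certified by merging the $K$ best multilabels of each tree. We determine how large $K$ must be when the score is shared among the trees in the best possible way. Up to a polynomial factor, the answer is a Tukey depth. A nearly optimal sharing can be computed in time polynomial in the input size and the optimal $K$, whereas choosing the trees is $\mathcal{NP}$-hard even within an exponential factor. For random trees and a constant integrality gap, $\ln K$ is given to leading order by a tree-reweighted entropy. Finally, we find a sharp margin threshold. For $\ell$ binary labels with indicator features, the largest possible margin is $\sqrt6/\ell$, every margin above $2/\ell$ allows $K=1$, and margins just below $2/\ell$ can force exponentially long lists on every collection of trees.

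## 1 Introduction

Maximizing a score on one tree is easy, but maximizing a sum of such scores is $\mathcal{NP}$-hard. Marchand et al. [1] bridge the two with a simple test. They list the $K$ best multilabels of each tree and compare the best candidate with the total of the scores at the bottom of the lists. If the candidate reaches that total, it is optimal. Short lists sufficed on most of their datasets, but not on all, and they left longer lists and other proofs of exactness to future work. Now, a given score can be written as a sum of tree scores in many ways. All of them define the same predictor, yet they produce different lists. This paper asks how long the lists must be under the best such split, and whether a large margin keeps them short.

We first show that the optimal length is given, within a polynomial factor, by a max-min formula for the depth of fractional multilabels. An algorithm then finds a nearly optimal split, and a hardness result shows that the trees cannot be optimized in the same way. For random trees we evaluate the formula and obtain the exact exponential growth rate. We then turn to the margin and locate the point at which the worst-case length passes from one to exponential. Above that point, exactness can be proved by inspecting single-label changes. The choice of split is essential here: if each tree just inherits the weights of its edges, the optimum can be missing from all subexponential lists even at nearly maximal margin.

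The test of [1] is a form of the threshold algorithm of Fagin, Lotem and Naor [2], whose instance optimality concerns a fixed set of lists. Our algorithm competes with the lists of every split. Optimizing the split for a single multilabel per tree is the classical duality between tree agreement and the local linear programming (LP) relaxation [3, 4]. When that relaxation has a gap, the optimum is known to be nearly optimal in the subproblems [5], but this does not count the multilabels ranked above it. Other related work removes vertices from tree polytopes and 0-1 polytopes [6, 7, 8], or bounds branch-and-bound by the number of fractional vertices that beat the optimum [9]. Known conditions for LP tightness include balanced couplings, dominant node scores [10], and stability of Potts models [11]. Our condition involves only the normalized margin. We borrow the notion of depth from Tukey [12], and the idea of comparing it with entropy from the analysis of the cube in [13]. To our knowledge, neither the optimal list length nor the margin threshold has been determined before.

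## 2 Definitions and Assumptions

Let $\mathcal Y=\{0,\dots,r-1\}^\ell$, with $r\ge2$ and $\ell\ge3$. Let $G$ be the complete graph on the $\ell$ labels, $N=\binom\ell2$ its number of edges, and $\mathcal U(G)$ the uniform distribution on its spanning trees. We write $d=\ell r^2$. Once a predictor $\mathbf w$ and an input $x$ are fixed, the *score* has the form

$$F(\mathbf y)=\langle\mathbf w,\boldsymbol\phi(x,\mathbf y)\rangle=\sum_{(i,j)\in G}F_{ij}(y_i,y_j),\qquad F^*\stackrel{\rm def}{=}\max_{\mathbf y}F(\mathbf y),$$

where each $F_{ij}$ is an $r\times r$ table. Terms depending on one label are absorbed in the tables. We assume that $\sum_{(i,j)}\|F_{ij}\|_\infty\le1$. This holds for unit norm predictors on the normalized feature space of [1], and rescaling a score does not affect list lengths.

A *$T$-score* is a function of the same form, of any magnitude, that uses only the edges of the spanning tree $T$. Given a collection $\mathcal T=(T_1,\dots,T_n)$, a *split* of $F$ consists of a $T_t$-score $f_t$ for each $t$ such that $F=\sum_tf_t$ on $\mathcal Y$. We say that $\mathcal T$ *covers* $F$ if a split exists. A collection covers any score trained on it, and it covers all scores if it contains every edge of $G$.

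Let $\theta_K(f)$ be the $K$-th largest value of $f$ on $\mathcal Y$, counted with multiplicity, with $\theta_K(f)=-\infty$ for $K>|\mathcal Y|$.

**Definition 1. Optimal list length.** *If $\mathcal T$ covers $F$, then $K^*=K^*(F,\mathcal T)$ is the least $K\ge1$ for which some split satisfies*

$$\sum_{t=1}^n\theta_{K+1}(f_t)<F^*. \tag{1}$$

Under (1), every maximizer of $F$ is on one of the $K$-best lists, and the test of [1, Lemma 7] succeeds at length $K+1$. Conversely, if that test succeeds at length $K$, then (1) holds unless every tree has a tie between ranks $K$ and $K+1$. The strict inequality makes the definition independent of tie-breaking.

The *local polytope* $\mathbb L$ consists of the families $\mu=(\mu_i,\mu_{ij})$ of distributions on the nodes and edges of $G$ such that $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. It contains the indicator vector $\chi(\mathbf y)$ of each multilabel and the family $u$ of uniform distributions. A score extends to $\mathbb L$ by $f(\mu)=\sum\langle f_{ij},\mu_{ij}\rangle$. This extension depends only on the function $f$, because $\mathbb L$ lies in the affine hull of the $\chi(\mathbf y)$. Hence every split satisfies $F(\mu)=\sum_tf_t(\mu)$. The *integrality gap* is

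$$g\stackrel{\rm def}{=}\max_{\mu\in\mathbb L}F(\mu)-F^*\in[0,2].$$

We write $\mu_T$ and $\chi_T(\mathbf y)$ for restrictions to the nodes and edges of $T$, and recall two standard facts [14]. For each $\mu\in\mathbb L$, there is a distribution $P_{T,\mu}$ on $\mathcal Y$ that is Markov on $T$ and has marginals $\mu_T$. Its entropy $H_T(\mu)$ is concave in $\mu$. All logarithms are natural, and $h$ is the binary entropy function.

*Complete proofs of the numbered results appear in the supplementary material.*

## 3 List Length and Depth

A fractional point that scores at least $F^*$ is an obstacle to certification, since some list must reach below it. The following quantity measures how far that list has to go.

**Definition 2. Depth.** *For $\mu\in\mathbb L$ and a spanning tree $T$, let*

$$D_T(\mu)\stackrel{\rm def}{=}\min_{T\text{-scores }f}\ \big|\{\mathbf y: f(\mathbf y)\ge f(\mu)\}\big|.$$

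This is the Tukey depth of $\mu_T$ among the points $\chi_T(\mathbf y)$. Different obstacles may call for different trees and different scores. Our first theorem says that one split handles all of them, at the cost of a factor that does not depend on the number of trees.

**Theorem 3.** *Let $\mathcal T$ cover $F$, and let*

$$\kappa\stackrel{\rm def}{=}\max_{\mu\in\mathbb L:\,F(\mu)\ge F^*}\ \min_{1\le t\le n}D_{T_t}(\mu).$$

*Then $\kappa\le K^*\le d\kappa$.*

### 3.1 Finding the split

Condition (1) is not convex in the split, and it involves the unknown $F^*$. We can nevertheless come close to the optimum. We keep a set of excluded multilabels for each tree and solve the local LP without them. We then write the solution, in each tree, as a mixture of at most $d$ multilabels, and exclude those too. Each round catches a new entry of the optimal lists, although those lists are never computed. This way of measuring progress is familiar from Clarkson's algorithm [15].

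**Theorem 4.** *Given $\mathcal T$ and any split of $F$ with rational tables, a deterministic algorithm returns a maximizer of $F$ and a split satisfying (1) with $K\le ndK^*$. It uses at most $nK^*+1$ rounds and runs in time polynomial in $K^*$ and the input size.*

Hence, exact inference takes polynomial time whenever *some* split has lists of polynomial length, however poor the split produced by training may be.

### 3.2 Finding the trees

No such guarantee is possible for the choice of $\mathcal T$, unless $\mathcal P=\mathcal{NP}$.

**Theorem 5.** *For $r=2$, it is $\mathcal{NP}$-hard to distinguish scores with $K^*(F,\mathcal T)=1$ for some collection $\mathcal T$ from scores with $K^*(F,\mathcal T)\ge2^{\ell/210}$ for every covering collection $\mathcal T$.*

## 4 List Length on Random Spanning Trees

We now estimate $K^*$. The first bound holds for any trees, however many are used.

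**Lemma 6.** *If $\mathcal T$ covers $F$, then $K^*\ge\frac12\binom\ell m$ for every integer $m$ with $0\le m<g\ell/(8r)$.*

Thus, for fixed $r$, lists of subexponential length can only close a vanishing integrality gap. For random trees we can identify the exponent. Let

$$H^*\stackrel{\rm def}{=}\max_{\mu\in\mathbb L:\,F(\mu)\ge F^*}\ \min_{1\le t\le n}H_{T_t}(\mu).$$

Given $F^*$, this is a concave maximization. The inner minimum is the tree-reweighted entropy of [16], with optimal weights on the trees of $\mathcal T$.

**Theorem 7.** *We always have $\ln K^*\le H^*+\ln d$. Conversely, let $\delta\in(0,1)$ and $k=\lceil\ln(n\ell^3/\delta)\rceil$. With probability at least $1-\delta$ over $\mathcal T\sim\mathcal U(G)^n$, simultaneously for all $F$ covered by $\mathcal T$ and all $0<\epsilon\le g/4$,*

$$\ln K^*\ \ge\ H^*-\frac{6\epsilon\,\ell\ln r}{g}-10\,r\ln\!\Big(\frac{2r^2}{\epsilon}\Big)\sqrt{\frac{k\ell}{\epsilon^3}}.$$

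Suppose that $r$ is fixed, $g$ is bounded away from zero, and $\ln(n/\delta)=o(\ell)$. Choosing $\epsilon=(k/\ell)^{1/5}$ gives

$$K^*=\exp\big(H^*+o(\ell)\big).$$

The statement is uniform in $F$, so it applies to weights learned after the trees are drawn.

For example, let $r=2$ and let each edge prefer either equal or unequal labels. Let $F$ be the average, over all $n(\ell-1)$ tree edges, of $+1$ for a satisfied preference and $-1$ for a violated one. Suppose that the best multilabel violates a fraction $p>0$ of them. Then $p\le1/2$ and $g=2p$. If $F(\mu)\ge F^*$, some tree has mean violation probability at most $p$, and therefore entropy at most $\ln2+(\ell-1)h(p)$. Uniform labels with violation probability $p$ on each edge attain this value. For constant $p$, the optimal lists thus have length $e^{\ell h(p)+o(\ell)}$.

## 5 A Sharp Margin Threshold

In this section we use indicator features, $\boldsymbol\phi_{ij}=N^{-1/2}\boldsymbol\varphi(x)\otimes\mathbf e_{(y_i,y_j)}$ with $\|\boldsymbol\varphi(x)\|=1$. The predictors with $\|\mathbf w\|\le1$ then give exactly the tables satisfying

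$$\sum_{(i,j)\in G}\|F_{ij}\|^2\le 1/N, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. We call such scores *admissible*. The margin $\Gamma(F)$ is $\theta_1(F)-\theta_2(F)$. Let

$$s=\frac1{r-1},\qquad\gamma_{\max}=\frac{\sqrt{4+2s}}{\ell},\qquad\gamma_c=\frac{\sqrt{2+2s}}{\ell}.$$

**Lemma 8.** *The largest margin of an admissible score is $\gamma_{\max}$.*

The next theorem shows that the upper part of this range needs only one multilabel per tree.

**Theorem 9.** *Let $F$ be admissible, and suppose that every change of a single label of $\hat{\mathbf y}$ lowers $F$ by more than $\gamma_c$. Then $\chi(\hat{\mathbf y})$ is the unique maximizer of $F$ on $\mathbb L$. Every covering collection has a split in which $\hat{\mathbf y}$ is the unique best multilabel of each tree, so that $K^*=1$. For every $\ell$ and $r$, the statement fails if $\gamma_c$ is replaced by a smaller number.*

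In particular, $\Gamma(F)>\gamma_c$ implies $K^*=1$. The hypothesis involves only $\ell(r-1)$ competitors, so it also gives a direct test of global optimality. Just below the threshold, the worst case is already exponential, and we can determine the order of its exponent.

**Theorem 10.** *For each $r$ there are constants $c,C>0$ such that the following hold for every $\eta\in(0,1/2]$ and all $\ell\ge\ell_0(r,\eta)$.*

*(a) Some admissible $F$ with $\Gamma(F)\ge(1-\eta)\gamma_c$ has $\ln K^*\ge c\,\ell\eta\ln(1/\eta)$ on every covering collection.*

*(b) Let $\delta\in(0,1)$ and $n\ge2\ell\ln(\ell^2/\delta)$. With probability at least $1-\delta$ over $\mathcal T\sim\mathcal U(G)^n$, every admissible $F$ with $\Gamma(F)\ge(1-\eta)\gamma_c$ is covered and has $\ln K^*\le C\,\ell\eta\ln(1/\eta)$.*

Finally, consider the lists studied in [1, Lemma 8], where a tree $T$ ranks multilabels by the restricted score $F_T=\sum_{(i,j)\in T}F_{ij}$. These lists have no comparable easy range.

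**Lemma 11.** *For each $r$ and $\eta\in(0,1)$ there is $c>0$ such that, for all large $\ell$, some admissible $F$ with $\Gamma(F)\ge(1-\eta)\gamma_{\max}$ has the following property. With probability at least $1-e^{-c\ell}$ over $T\sim\mathcal U(G)$, at least $e^{c\ell}$ multilabels have a larger value of $F_T$ than the maximizer of $F$.*

For small $\eta$, Theorem 9 gives $K^*=1$ for the same score. Optimizing the split can therefore shorten the lists by an exponential factor.

## 6 Conclusion

The cost of certifying inference with $K$-best lists is governed by the depth of the fractional multilabels that match or beat the optimum. On random trees with a constant integrality gap, this depth is the exponential of an entropy. A margin assumption does make the lists short, provided that the margin exceeds $\gamma_c$ and the score is split well, and a nearly optimal split can be found in time polynomial in the optimal length. Our lower bounds concern the $K$-best method and do not exclude other fast algorithms for the same scores. The constants in Theorem 10 remain to be matched, and we have not tested the algorithm of Theorem 4 experimentally.

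## References

[1] M. Marchand, H. Su, E. Morvant, J. Rousu, and J. Shawe-Taylor. Multilabel structured output learning with random spanning trees of max-margin Markov networks. *NIPS*, 2014.

[2] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*, 66, 2003.

[3] M. Wainwright, T. Jaakkola, and A. Willsky. MAP estimation via agreement on trees: message-passing and linear programming. *IEEE Trans. Inf. Theory*, 51, 2005.

[4] M. Guignard and S. Kim. Lagrangean decomposition for integer programming: theory and applications. *RAIRO Recherche opérationnelle*, 21, 1987.

[5] T. Larsson and M. Patriksson. Global optimality conditions for discrete and nonconvex optimization, with applications to Lagrangian heuristics and column generation. *Operations Research*, 54, 2006.

[6] M. Fromer and A. Globerson. An LP view of the M-best MAP problem. *NIPS*, 2009.

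[7] D. Batra. An efficient message-passing algorithm for the M-best MAP problem. *UAI*, 2012.

[8] G. Angulo, S. Ahmed, S. Dey, and V. Kaibel. Forbidden vertices. arXiv:1309.2545.

[9] E. Lindgren, A. Dimakis, and A. Klivans. Exact MAP inference by avoiding fractional vertices. arXiv:1703.02689.

[10] O. Meshi, M. Mahdavi, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. arXiv:1511.01419.

[11] H. Lang, D. Sontag, and A. Vijayaraghavan. Block stability for MAP inference. arXiv:1810.05305.

[12] J. Tukey. Mathematics and the picturing of data. *Proc. International Congress of Mathematicians*, 1975.

[13] M. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Struct. Algorithms*, 3, 1992.

[14] M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 1, 2008.

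[15] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.

[16] M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Inf. Theory*, 51, 2005.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48, 2001.

[19] J. Moon. *Counting Labelled Trees*. Canadian Mathematical Congress, 1970.

---

# Supplementary Material

## Tree Polytopes and Duality

For $S\subseteq\mathcal Y$, let $Q_T(S)=\operatorname{conv}\{\chi_T(\mathbf y):\mathbf y\notin S\}$. The polytope $Q_T(\emptyset)$ is described by the local consistency constraints on $T$, and its dimension is less than $d$. We have

$$D_T(\mu)>k\iff\mu_T\in Q_T(S)\ \text{ for all } S \text{ with }|S|\le k. \tag{3}$$

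Indeed, if $\mu_T\notin Q_T(S)$, strict separation gives a $T$-score with $f(\mathbf y)<f(\mu)$ outside $S$, so $D_T(\mu)\le|S|$. Conversely, for any $T$-score $f$, the set $S=\{\mathbf y:f(\mathbf y)\ge f(\mu)\}$ satisfies $\mu_T\notin Q_T(S)$.

The next lemma is the usual Lagrangian decomposition [3, 4], applied to smaller polytopes.

**Lemma 12.** *Let $\mathcal T$ cover $F$, and let $P_t\subseteq Q_{T_t}(\emptyset)$ be polytopes. Suppose that no $\mu\in\mathbb L$ with $F(\mu)\ge F^*$ has $\mu_{T_t}\in P_t$ for all $t$. Then there are a split $(f_t)$ and reals $b_t$ such that $\sum_tb_t<F^*$ and $f_t<b_t$ on $P_t$.*

*Proof.* If some $P_t$ is empty, take any split, choose the other bounds large enough, and make that $b_t$ sufficiently negative.

Otherwise, fix a split $(f_t^0)$. Maximize $\sum_tf^0_t(p_t)$ over $p_t\in P_t$, subject to the equalities stating that the $p_t$ agree on all nodes and shared edges. A feasible point extends to an element of $\mathbb L$ by placing product distributions on unused edges. So this LP is infeasible or has value below $F^*$. By LP duality, there are multipliers for the equalities such that the maximum of the Lagrangian over $\prod_tP_t$ is below $F^*$.

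The Lagrangian has the form $\sum_tf_t(p_t)$, where $f_t$ is a $T_t$-score. The equalities hold at $p_t=\chi_{T_t}(\mathbf y)$, so $(f_t)$ is a split. Take each $b_t$ slightly above $\max_{P_t}f_t$. $\square$

## Theorem 3

*Proof.* Let $(f_t)$ satisfy (1), and let $F(\mu)\ge F^*$. Then $\sum_tf_t(\mu)>\sum_t\theta_{K+1}(f_t)$, so

$$f_t(\mu)>\theta_{K+1}(f_t)\quad\text{for some }t. \tag{4}$$

For this $t$, at most $K$ multilabels score at least $f_t(\mu)$. Hence $\kappa\le K^*$.

For the upper bound, let $P_t=\bigcap_{|S|\le\kappa}Q_{T_t}(S)$. By (3) and the definition of $\kappa$, Lemma 12 applies and gives $f_t$ and $b_t$. Fix $t$. The sets $Q_{T_t}(S)$ with $|S|\le\kappa$, together with $Q_{T_t}(\emptyset)\cap\{f_t\ge b_t\}$, have empty intersection. By Helly's theorem, some subfamily of at most $d$ of them has empty intersection.

Let $S_t$ be the union of the sets $S$ occurring in that subfamily, so $|S_t|\le d\kappa$. If $\mathbf y\notin S_t$ and $f_t(\mathbf y)\ge b_t$, then $\chi_{T_t}(\mathbf y)$ belongs to every member of the subfamily, which is impossible. Therefore $\theta_{d\kappa+1}(f_t)<b_t$. Summing over $t$ gives (1) with $K=d\kappa$. $\square$

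## Theorem 4

**Algorithm 1.** Start with $S_1=\dots=S_n=\emptyset$ and repeat the following round.

1. Let $B$ be the largest value of $F$ on $\bigcup_tS_t$, with $B=-\infty$ initially.
2. Maximize $F(\mu)$ over $\mu\in\mathbb L$, subject to $\mu_{T_t}\in Q_{T_t}(S_t)$ for all $t$.
3. If this LP is infeasible or has value below $B$, stop. Return a multilabel attaining $B$ and the split of Lemma 12 for $P_t=Q_{T_t}(S_t)$.
4. Otherwise, for each $t$, write $\mu_{T_t}$ as a convex combination of at most $d$ vertices of $Q_{T_t}(S_t)$, and add the corresponding multilabels to $S_t$.

*Proof.* If $\bigcup_tS_t$ contains a maximizer of $F$, then $B=F^*$. If not, the indicator of a maximizer is feasible in step 2, and the LP has value at least $F^*>B$. It follows that $B=F^*$ on stopping, and that $F(\mu)\ge F^*$ whenever step 4 is reached.

Fix a split $(f^*_t)$ attaining $K^*$. Let $L_t=\{\mathbf y:f_t^*(\mathbf y)>\theta_{K^*+1}(f^*_t)\}$, so that $|L_t|\le K^*$. By (4), in each execution of step 4 there is a $t$ whose convex combination contains a member of $L_t$. This member was not yet in $S_t$. Hence $\sum_t|L_t\cap S_t|$ increases, and step 4 is executed at most $nK^*$ times.

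On stopping, $|S_t|\le ndK^*$ and $f_t<b_t$ outside $S_t$. This gives (1) with $K=\max_t|S_t|$.

For the running time we use the construction of [8]. If $S\neq\emptyset$, group the elements of $\mathcal Y\setminus S$ by their shortest prefix that begins no member of $S$. There are at most $\ell r|S|$ groups. The convex hull of each is a face of $Q_T(\emptyset)$, obtained by fixing the labels of the prefix. The disjunctive formulation of the convex hull of these faces [8, Lemma 4] describes $Q_T(S)$ by an LP of polynomial size with coefficients in $\{0,\pm1\}$.

Thus step 2 and the multipliers of Lemma 12 are computable in polynomial time. So is step 4, by the algorithmic Carathéodory theorem [17], which expresses a rational point of such a polytope as a convex combination of affinely independent vertices. Only the sets $S_t$ pass from one round to the next, so bit lengths do not accumulate. $\square$

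## Theorem 5

*Proof.* By [18], it is $\mathcal{NP}$-hard to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment falsifies at least $m/10$ clauses. We may assume that no clause repeats a variable and that there are at most $3m$ variables.

Create a node $c$, and nodes $a_i,b_i,x_i$ for each variable. These at most $10m$ nodes form the *core*. Add 200 nodes for each clause, called its *copies*. Then $\ell\le210m$. Impose the pairwise constraints

$$c\Rightarrow a_i,\qquad c\Rightarrow b_i,\qquad a_i\Rightarrow x_i,\qquad b_i\Rightarrow\neg x_i,$$

and $\lambda\Rightarrow q$ for each literal $\lambda$ of a clause and each copy $q$ of that clause. Let $V(\mathbf y)$ count the violated constraints. Let $\mathbf y^0$ be 0 on the core and 1 on the copies, and let $d_H$ be the Hamming distance. Up to rescaling, the score is

$$F(\mathbf y)=y_c-V(\mathbf y)-d_H(\mathbf y,\mathbf y^0)/(4\ell).$$

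Since $y_c=1$ forces a violation, $F^*=F(\mathbf y^0)=0$.

*Satisfiable formulas.* Fix a satisfying assignment. In $T_1$, join $c$ to all $a_i$ and $b_i$. Join $x_i$ to $a_i$ if the variable is true, and to $b_i$ otherwise. Join each copy to the variable of a true literal of its clause. Let $f_1$ be $y_c$ minus the number of violated constraints on $T_1$. A positive value requires $y_c=1$ and no violation on $T_1$, which determines every label. So $\theta_2(f_1)\le0$.

Place the remaining penalties on further trees, and give the distance term to $T_2$. Then $\theta_2(f_2)<0$, and $f_t\le0$ for $t>2$. Hence $K^*=1$.

*Formulas in which every assignment falsifies $m/10$ clauses.* Define $\mu$ as follows. Core labels are uniform, and the four kinds of core edge carry the relations $a_i=c$, $b_i=c$, $x_i=a_i$ and $x_i=1-b_i$. On an edge $\lambda\Rightarrow q$, the copy is 1 if $\lambda$ is true and uniform otherwise, so its mean is $3/4$. All other edges carry product distributions. Each constraint holds with probability one on its edge, so $F(\mu)\ge1/2-1/4>F^*$.

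Let $T$ be any spanning tree, let $f$ be a $T$-score, and draw $\mathbf y$ from $P_{T,\mu}$. Edges between copies carry product distributions, so the copies are independent given the core. Fix a core labeling of positive probability for which the conditional mean of $f$ is at least $f(\mu)$.

At least $20m$ copies belong to clauses falsified by this labeling. Since $T$ has no cycle, fewer than $10m$ copies have two or more core neighbours in $T$. So at least $10m$ copies of falsified clauses have at most one, and each of these has conditional mean $1/2$ or $3/4$. Since $T$ is bipartite, a set $I$ of $5m$ of them is pairwise nonadjacent. Fix all remaining labels outside $I$, again keeping the conditional mean of $f$ at least $f(\mu)$.

Now $f$ is additive in the labels of $I$. Let $M$ be its maximum, and let $c_q\ge0$ be the loss from the worse label at $q$. The conditional mean is at most $M-\frac14\sum_qc_q$, whereas the $m$ smallest losses sum to at most $\frac15\sum_qc_q$. Set these $m$ labels arbitrarily and the rest of $I$ optimally. This gives $2^m$ multilabels of score at least $f(\mu)$. Thus $D_T(\mu)\ge2^m$ for every $T$, and Theorem 3 gives $K^*\ge2^{\ell/210}$. $\square$

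## Lemma 6

*Proof.* The case $m=0$ is trivial. Let $f$ be a tree score with maximum $M$. Starting from a maximizer, choose a random set $R$ of nodes, and independently replace each label in $R$ by a uniformly chosen different label. Given $R$, the expected loss is a polynomial of degree at most two in the indicators of $R$, with no constant term. So there is an affine function $\psi$ such that the expected loss is $q\psi(\tau)$ whenever $\Pr(i\in R)=q$ and $\Pr(i,j\in R)=q\tau$ for all $i\ne j$.

Taking $R$ to be one random node gives $\psi(0)\ge0$, and taking all nodes gives $\psi(1)\ge0$. Including nodes independently with probability $1-1/r$ produces a uniform multilabel, so $\psi(1-1/r)\le2(M-f(u))$. Since

$$\psi(1-1/r)=\tfrac1r\psi(0)+\big(1-\tfrac1r\big)\psi(1),$$

we have $\psi\le2r(M-f(u))$ on $[0,1]$.

Now let $R$ be uniform of size $m$, and put $\beta=4rm/\ell<g/2\le1$. The resulting multilabel is uniform on a set of size at least $\binom\ell m$. By Markov's inequality, at least half of that set has loss at most $\beta(M-f(u))$. For $K=\lceil\frac12\binom\ell m\rceil$, this gives $\theta_K(f)\ge(1-\beta)M+\beta f(u)$.

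For any split, $\sum_t\max f_t\ge\max_{\mathbb L}F=F^*+g$. As $|F|\le1$ on $\mathbb L$,

$$\sum_t\theta_K(f_t)\ge(1-\beta)(F^*+g)+\beta F(u)\ge F^*+g-2\beta>F^*.$$

Hence $K^*\ge K$. $\square$

## Theorem 7

*Proof.* **Upper bound.** Given $\mu$, let $\nu=(1-\epsilon)\mu+\epsilon u$. The function $f=\ln P_{T,\nu}$ is a $T$-score, and at most $e^{-f(\mu)}$ multilabels have probability at least $e^{f(\mu)}$. As $\epsilon\to0$, we have $-f(\mu)\to H_T(\mu)$. So $D_T(\mu)\le e^{H_T(\mu)}$, and Theorem 3 applies.

**Balls in random trees.** Let $B(v,j)$ be the set of nodes within distance $j$ of $v$ in $T\sim\mathcal U(G)$. A fixed tree on $m$ of the nodes is contained in $T$ with probability $m\ell^{1-m}$ [19].

The number $|B(v,j)|^k$ counts the $k$-tuples of nodes in the ball. Encode a tuple by growing from $v$ the subtree that connects it. Step $i$ selects a node of the current subtree, in at most $k(j+1)$ ways, and a length $m_i\in\{0,\dots,j\}$. It then attaches a path of $m_i$ new nodes ending at the $i$-th member of the tuple, in at most $\ell^{m_i}$ ways. The final subtree lies in $T$ with probability at most $\ell\cdot\ell^{-\sum_im_i}$. Therefore

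$$\mathbf E\,|B(v,j)|^k\le\ell\,\big(k(j+1)^2\big)^k.$$

Apply Markov's inequality and a union bound over the trees, the nodes, and $0\le j<\ell$. With probability at least $1-n\ell^3e^{-k}\ge1-\delta$, all trees of $\mathcal T$ satisfy

$$|B(v,j)|\le ek(j+1)^2\quad\text{for all }v\text{ and }j. \tag{5}$$

The rest of the proof is deterministic and assumes (5).

**A point of large depth.** Let $\mu^1$ attain $H^*$, and let $\mu^2$ maximize $F$ on $\mathbb L$. With $a=2\epsilon/g\le1/2$, put

$$\mu=(1-\epsilon)\big((1-a)\mu^1+a\mu^2\big)+\epsilon u.$$

Then $F(\mu)\ge F^*+ag-2\epsilon=F^*$. Fix $T\in\mathcal T$ and a $T$-score $f$. By Theorem 3, it suffices to bound the size of $A=\{\mathbf y:f(\mathbf y)\ge f(\mu)\}$ from below.

Let $\mathbf y^0$ maximize $f$, with value $M$. Put $\nu=(1-\epsilon)\mu+\epsilon\chi(\mathbf y^0)$ and $P=P_{T,\nu}$. Under $P$, the nonnegative variable $M-f$ has mean $(1-\epsilon)(M-f(\mu))$. Markov's inequality gives $P(A)\ge\epsilon$, the case $M=f(\mu)$ being immediate. Also, $H_T$ is concave with values in $[0,\ell\ln r]$, and $g\le2$, so

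$$H_T(\nu)\ge(1-\epsilon)^2(1-a)H^*\ge H^*-6\epsilon\ell\ln r/g. \tag{6}$$

**Concentration.** Every entry of $\nu$ is at least $\epsilon/(2r^2)$. Root $T$ and write $-\ln P(\mathbf y)=\sum_vI_v$. Here $I_v$ is minus the logarithm of the probability of $y_v$ given its parent's label, or of its marginal probability at the root. Each $I_v$ lies in $[0,\Lambda]$, where $\Lambda=\ln(2r^2/\epsilon)$.

The transition matrix across any edge, in either direction, has all entries at least $\epsilon/(2r^2)$. It therefore contracts total variation by a factor $1-\alpha$, where $\alpha=\epsilon/(2r)\le1/8$. If $v$ and $v'$ are at distance $j\ge3$, the labels on which $I_v$ and $I_{v'}$ depend are separated by a path of at least $j-2$ edges. The Markov property then gives $|\operatorname{Cov}(I_v,I_{v'})|\le\Lambda^2(1-\alpha)^{j-2}$. Using the trivial bound $\Lambda^2$ for $j\le2$, the covariance is at most $2\Lambda^2(1-\alpha)^j$ in all cases. By (5),

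$$\sum_{v'}(1-\alpha)^{\operatorname{dist}(v,v')}=\alpha\sum_{j\ge0}(1-\alpha)^j|B(v,j)|\le\frac{2ek}{\alpha^2}.$$

Hence $\operatorname{Var}(-\ln P)\le16e\,r^2\Lambda^2k\ell/\epsilon^2$.

Let $X=r\Lambda\sqrt{k\ell/\epsilon^3}$. By Chebyshev's inequality, $-\ln P(\mathbf y)\ge H_T(\nu)-\sqrt{32e}\,X$ except on a set of probability at most $\epsilon/2$. The members of $A$ outside that set have total probability at least $\epsilon/2$. So

$$\ln|A|\ge H_T(\nu)-\sqrt{32e}\,X-\ln(2/\epsilon)\ge H_T(\nu)-10X,$$

where we used $\ln(2/\epsilon)\le X/2$. Together with (6), this proves the theorem. $\square$

## Lemma 8

From now on, we rename labels so that the multilabel of interest is $\mathbf 0$. The letters $a,b$ denote nonzero labels, and $\mathbf 0^{i\to a}$ is $\mathbf 0$ with label $i$ changed to $a$. For any family of tables $V$, inequality (2) and the Cauchy-Schwarz inequality give

$$\sum_{(i,j)\in G}\langle F_{ij},V_{ij}\rangle\le\Big(\frac1N\sum_{(i,j)\in G}\|V_{ij}\|^2\Big)^{1/2}. \tag{7}$$

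*Proof.* Let $\mathbf 0$ maximize $F$, and take $V=s\sum_{i,a}(\chi(\mathbf 0)-\chi(\mathbf 0^{i\to a}))$. On every edge, $V$ equals the table $B$ with $B(0,0)=2$, $B(a,0)=B(0,a)=-s$, and zeros elsewhere. By (7), $\ell\,\Gamma(F)\le\|B\|=\sqrt{4+2s}$.

Conversely, let $F_{ij}=B/(N\|B\|)$. Changing $m$ labels of $\mathbf 0$ loses

$$\frac{m(\ell-m)(2+s)+m(m-1)}{N\|B\|}.$$

This is concave in $m$. Since $\ell\ge2+s$, its minimum over $1\le m\le\ell$ is at $m=1$, where it equals $\gamma_{\max}$. $\square$

## Theorem 9

*Proof.* Suppose that every single-label change of $\mathbf 0$ loses at least $\gamma>0$, and that some $\mu\in\mathbb L$ other than $\chi(\mathbf 0)$ has $F(\mu)\ge F(\mathbf 0)$. We show that $\gamma\le\gamma_c$.

Let $\mathbf E$ denote the average over ordered pairs $i\ne j$. Define

$$\sigma_i=\sum_a\mu_i(a),\qquad z_{ij}(a)=\sum_b\mu_{ij}(a,b),\qquad z_{ij}=\sum_az_{ij}(a)=z_{ji}.$$

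Let $z_i(a)$ and $z_i$ be the averages of $z_{ij}(a)$ and $z_{ij}$ over $j\ne i$. Put $\sigma=\mathbf E\sigma_i>0$, $z=\mathbf Ez_{ij}$, and $\Delta=\sigma-z\ge0$.

The number $z_i$ is at most $\sigma_i$, and also at most the average of $\sigma_j$ over $j\ne i$. Hence $z_i\le\sigma$. Using $z_{ij}\le\sigma_i$ and $z_{ij}(a)\le\mu_i(a)$, we obtain

$$\begin{aligned}W&\stackrel{\rm def}{=}\mathbf E(z_{ij}-z_i)^2\le\mathbf E\,z_i(\sigma_i-z_i)\le\sigma\Delta,\\ W'&\stackrel{\rm def}{=}\mathbf E\sum_a(z_{ij}(a)-z_i(a))^2\le\mathbf E\sum_az_i(a)(\mu_i(a)-z_i(a))\le\sigma\Delta.\end{aligned}\tag{8}$$

We combine the single-label constraints with the nonnegative weights $\pi_i(a)=\mu_i(a)-z_i(a)+s\sigma$, whose sum is $\ell(\sigma+\Delta)$. Let

$$V=\mu-\chi(\mathbf 0)+\sum_{i,a}\pi_i(a)\big(\chi(\mathbf 0)-\chi(\mathbf 0^{i\to a})\big).$$

The left side of (7) is at least $\gamma\ell(\sigma+\Delta)$. The entries of $V$ are

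$$V_{ij}(a,b)=\mu_{ij}(a,b),\qquad V_{ij}(a,0)=z_i(a)-z_{ij}(a)-s\sigma,\qquad V_{ij}(0,0)=z_{ij}-z_i-z_j+2\sigma,$$

and symmetrically for $V_{ij}(0,b)$. Put

$$U=\mathbf E(z_i-z)^2,\qquad J=\mathbf E\Big[z_{ij}^2-\sum_{a,b}\mu_{ij}(a,b)^2\Big]\ge0,$$

and note that $\mathbf Ez_{ij}^2=z^2+W+U$. The three kinds of entries contribute to $\mathbf E\|V_{ij}\|^2$ as follows.

- The entries $(a,b)$ contribute $z^2+W+U-J$.
- The entries $(a,0)$ and $(0,b)$ contribute $2W'+2s\sigma^2$, because the cross terms vanish on averaging.
- The entry $(0,0)$ has mean $\sigma+\Delta$ and variance $W-U+2\mathbf E(z_i-z)(z_j-z)$. The last expectation equals $-U/(\ell-1)$, so this entry contributes at most $(\sigma+\Delta)^2+W-U$.

We add these, apply (8), and use $z^2+4\sigma\Delta=(\sigma+\Delta)^2$. Then (7) gives

$$(\gamma\ell)^2(\sigma+\Delta)^2\le2(\sigma+\Delta)^2+2s\sigma^2-J. \tag{9}$$

Thus $(\gamma\ell)^2\le2+2s$, which proves the uniqueness claim.

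Since $\mathbb L$ is a polytope, $\chi(\mathbf 0)$ also maximizes $F'=F+\epsilon\,d_H(\cdot,\mathbf 0)$ on $\mathbb L$ for small $\epsilon>0$. Apply strong duality to the LP in the proof of Lemma 12, with score $F'$ and $P_t=Q_{T_t}(\emptyset)$. It gives a split of $F'$ with $\sum_t\max f_t=F'(\mathbf 0)$, so $\mathbf 0$ maximizes every $f_t$. Subtracting $\epsilon\,d_H(\cdot,\mathbf 0)/n$ from each $f_t$ gives the required split of $F$.

For sharpness, let $A$ be the table with

$$A(0,0)=A(1,1)=1,\qquad A(a,0)=A(0,a)=-s,$$

and zeros elsewhere, so that $\|A\|^2=2+2s$. If $F_{ij}=A/(N\|A\|)$, every single-label change of $\mathbf 0$ loses exactly $\gamma_c$, while $(1,\dots,1)$ has the same score as $\mathbf 0$. $\square$

## Theorem 10

*Proof of (a).* Let $p=\eta/16$, and let $R$ be a circulant graph on the nodes with degree $2\lfloor p(\ell-1)/2\rfloor$. For large $\ell$, it has at least $pN/2$ edges. With $A$ as above, define

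$$\tilde F(\mathbf y)=\sum_{(i,j)\notin R}A(y_i,y_j)-\sum_{(i,j)\in R}A(y_i,y_j)-2d_H(\mathbf y,\mathbf 0).$$

Spreading the last term evenly over the edges adds a table of norm at most $4r/(\ell-1)$ to each. So $F=\tilde F/(NZ)$ is admissible for $Z=\|A\|+4r/(\ell-1)$.

The table $1-A$ vanishes at $(0,0)$ and $(1,1)$, and its other entries lie in $[1,2]$. Let $L_G$ and $L_R$ be its sums at $\mathbf y$ over the edges of $G$ and $R$. Let $m$ be the size of the smaller of the sets $\{i:y_i\ne0\}$ and $\{i:y_i\ne1\}$. Every edge with a nonzero term meets that set, so $L_R\le2p(\ell-1)m$. Every node meets at least $\min(m,\ell-1)$ such edges of $G$, so $L_G\ge(\ell-1)m/2$. Therefore

$$\tilde F(\mathbf 0)-\tilde F(\mathbf y)=L_G-2L_R+2d_H(\mathbf y,\mathbf 0)\ge(1-8p)L_G+2d_H(\mathbf y,\mathbf 0).$$

If $\mathbf y\ne\mathbf 0$ has a zero label, then $L_G\ge(1+s)(\ell-1)$. Otherwise the last term is $2\ell$. In both cases the loss is at least $(1-\eta/2)(1+s)(\ell-1)$. Hence, for large $\ell$,

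$$\Gamma(F)\ge(1-\eta/2)\,\gamma_c\,\|A\|/Z\ge(1-\eta)\gamma_c.$$

Let $\mu$ make each label uniform on $\{0,1\}$, with unequal labels on the edges of $R$ and equal labels on all other edges. Then $\tilde F(\mu)-\tilde F(\mathbf 0)=(1+s)|R|-\ell$. For large $\ell$ we have $Z\le3$, and so $g\ge\eta/128$. Apply Lemma 6 with $m=\lfloor\eta\ell/(2000r)\rfloor$ and use $\binom\ell m\ge(\ell/m)^m$. $\square$

*Proof of (b).* The number of trees containing a given edge is binomial with mean $2n/\ell\ge4\ln(\ell^2/\delta)$. By the Chernoff and union bounds, all these numbers lie in $[1,4n/\ell]$ with probability at least $1-\delta$. Assume this event, under which every score is covered.

Let $\mathbf 0$ maximize $F$, and let $F(\mu)\ge F^*$. If $\mu=\chi(\mathbf 0)$, all its tree entropies vanish. Otherwise (9) holds with $(\gamma\ell)^2\ge2+2s-8\eta$. Put $\rho=\sigma+\Delta$. Then $\rho=\mathbf E[1-\mu_{ij}(0,0)]\le1$ and $\rho\le2\sigma$, and (9) gives

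$$2s(\rho^2-\sigma^2)+J\le8\eta\rho^2.$$

Since $\rho^2-\sigma^2\ge\Delta\rho$, we obtain $\Delta\le4r\eta$ and $J/\sigma\le16\eta$.

Let $q_{ij}=z_{ij}-\max_{a,b}\mu_{ij}(a,b)$. Then $\mathbf E\,z_{ij}q_{ij}\le J$. Since $q_{ij}\le z_{ij}$, we also have $q_{ij}\le z_{ij}q_{ij}/\sigma+(\sigma-z_{ij})_+$. Moreover, $|\sigma_i-\sigma_j|\le\sigma_i+\sigma_j-2z_{ij}$, so

$$\mathbf E(\sigma-z_{ij})_+\le\mathbf E|\sigma-\sigma_i|+\Delta\le\mathbf E|\sigma_i-\sigma_j|+\Delta\le3\Delta.$$

Consequently, the numbers $p_{ij}=1-\mu_{ij}(0,0)-\max_{a,b}\mu_{ij}(a,b)$ satisfy

$$\mathbf Ep_{ij}=2\Delta+\mathbf Eq_{ij}\le5\Delta+16\eta\le28r\eta.$$

Each edge lies in at most $4n/\ell$ trees. So in some $T\in\mathcal T$, the mean of $p_{ij}$ over the edges is at most $56r\eta$.

Under $\mu_{ij}$, either label predicts the other with error probability at most $p_{ij}$. Fano's inequality bounds its conditional entropy by $\Phi(p_{ij})$, where $\Phi(p)=p\ln(er/p)$ is increasing and concave on $[0,1]$. By the chain rule and Jensen's inequality,

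$$H_T(\mu)\le\ln r+(\ell-1)\,\Phi\big(\min(1,56r\eta)\big).$$

This bounds $H^*$, and the upper bound of Theorem 7 completes the proof. $\square$

## Lemma 11

*Proof.* Choose $\beta\in(0,1/4]$ with $16\sqrt{2r\beta}\le\eta$. For ordered pairs $i\ne j$, let $\xi_{ij}$ be independent Bernoulli variables of mean $\beta$, and let $\xi_i$ be their average over $j$. For large $\ell$, the event $\mathcal E$ that all $\xi_i\le2\beta$ has probability at least $1/2$. With $B$ as in Lemma 8, let

$$\tilde F_{ij}(y_i,y_j)=B(y_i,y_j)+8(\xi_{ij}-\xi_i)[y_i=1]+8(\xi_{ji}-\xi_j)[y_j=1].$$

The added terms cancel in the sum over $G$. On $\mathcal E$, their root mean square norm over the edges is at most $16\sqrt{2r\beta}\le\eta$. Hence $F=\tilde F/(N(\|B\|+\eta))$ is admissible, is maximized at $\mathbf 0$, and has margin $\gamma_{\max}\|B\|/(\|B\|+\eta)\ge(1-\eta)\gamma_{\max}$.

Call a leaf $i$ of $T$ *marked* if its neighbour $j$ has $\xi_{ij}=1$. On $\mathcal E$, changing a marked leaf from 0 to 1 raises $\tilde F_T$ by $8(1-\xi_i)-(2+s)\ge1$. Leaves are pairwise nonadjacent, so these gains add. If there are $m$ marked leaves, at least $2^m-1$ multilabels therefore beat $\mathbf 0$ on $T$.

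The leaves of $T\sim\mathcal U(G)$ are the nodes missing from its uniformly random Prüfer code. Their expected number is $\ell(1-1/\ell)^{\ell-2}\ge\ell/e$. By the bounded differences inequality, there are at least $\ell/4$ of them except with probability $e^{-\Omega(\ell)}$. Given such a tree, the Chernoff bound shows that at least $\beta\ell/8$ are marked, except with probability $e^{-\Omega(\beta\ell)}$.

Conditioning on $\mathcal E$ at most doubles the total failure probability. So some fixed choice of the $\xi_{ij}$ in $\mathcal E$ has failure probability $e^{-\Omega(\beta\ell)}$ over $T$, as required. $\square$
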